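# Approximating the Best Dynamic Policy in Blocking Bandits Needs Only One Spare Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial blocking bandits, one of $K$ arms must be played in every round, and it is then unavailable for $d-1$ rounds. The best dynamic policy is NP-hard to compute. Periodic policies may recover only a $1/K$ fraction of its reward, and no online learner can guarantee more. We ask whether $1/K$ is also a computational barrier. Our main result shows that it is not: for all $K>d$, a randomized polynomial-time algorithm obtains an absolute constant fraction of the dynamic optimum. Known techniques give a fraction of order $(K-d)/K$, which is no improvement when $K=d+1$. The algorithm rounds a linear program by deflection routing, and the analysis traces each deflection back through increasingly large crowds of arms. The constant cannot be brought arbitrarily close to one, as the problem is APX-hard already for $K=d+1$ and horizon $2d$. Finally, we show that a lookahead of $\Theta(dK/(K-d))$ rounds is necessary and sufficient for a constant competitive ratio, and that a constant fraction of the best policy of any given period can be learned efficiently from bandit feedback.

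**Keywords:** Blocking bandits, approximation algorithms, randomized rounding, lookahead.

## 1. Introduction

Blocking bandits (Basu et al., 2019) model resources that need time to recover after each use. Cesa-Bianchi et al. (2026) studied the adversarial version in which all $K$ arms share a blocking time $d<K$ and the player may never skip a round. This describes, for example, a duty roster with mandatory rest, or a broadcast that must fill every slot without early repeats. We call $m=K-d$ the number of *spare* arms.

Cesa-Bianchi et al. proved that the reward OPT of the best dynamic policy is NP-hard to compute, and that the loss version admits no finite approximation factor. They also proved that the best $d$-periodic policy earns at least $\mathrm{OPT}/K$, and that no online learner can guarantee a larger fraction up to sublinear regret. They then adopted periodic policies as the benchmark and identified the regret rate $T^{2/3}$.

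The online barrier comes from not knowing the future. To our knowledge, nobody has asked how much of it remains when the rewards are known. *What fraction of OPT can be collected in polynomial time, and how far ahead must one see in order to collect it?*

If rounds could be skipped, the offline problem would be a separable assignment problem, with approximation ratio $1-1/e$ (Fleischer et al., 2011). Skipping can be simulated by reserving $d$ random arms as fillers. This gives the ratio $(1-1/e)m/K$, the best we know how to derive from earlier work. For $m=1$ it does not improve on $1/K$. No comparison with the problem that allows skipping can do substantially better, because the two optima may differ by a factor of order $d/m$ (Proposition 2).

Our main result is a constant-factor approximation for every $K>d$. More strongly, we turn any fractional schedule into a feasible random schedule that retains a constant fraction of *every* marginal probability (Theorem 4). The constant in our proof is very small, $10^{-9}$, and the contribution is its independence of $K$, $d$ and $T$. We also rule out an approximation scheme, even with one spare arm (Theorem 3).

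The rounding has two online consequences. A player who sees $O(dK/m)$ rounds ahead can efficiently collect a constant fraction of OPT, and this much lookahead is necessary even with unlimited computation (Theorem 9). With one spare arm, the required lookahead is therefore quadratic in the blocking time. Without lookahead, an efficient bandit algorithm collects a constant fraction of the reward of the best $p$-periodic policy, for any $p$, up to an additive term independent of $T$ (Theorem 10). Appendix A discusses further related work.

**Technical challenges.** In every round exactly $m$ available arms go unplayed. When $m$ is small, waiting is thus a scarce resource, and an arm that wants to wait may be forced to play. This can shift its later plays and disturb other arms in turn. The usual remedy in randomized rounding, discarding whatever is in conflict, is unavailable because an arm cannot leave the schedule.

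We give a sparse random set of arms scripts to follow, and resolve conflicts as in deflection routing (Baran, 1964; Feige and Raghavan, 1992). An arm that repeats its last action has priority, and an arm that is refused must take the other action. A displaced step can then be traced to a crowd of other arms. Either the scripts were already crowded, which is exponentially unlikely, or some step involved was displaced much further. Iterating gives a witness argument in the spirit of delay sequences (Upfal, 1984). A second difficulty is that one arm can obstruct another many times, so independence between arms is not enough. We therefore assemble each script from independently sampled excursions.

## 2. Problem Setting

Fix $2\le d<K$ and let $m=K-d$. A sequence of arms is *feasible* if equal entries are at least $d$ positions apart. A *schedule* is a feasible sequence $\boldsymbol a\in[K]^T$. Given rewards $g_t(i)\in[0,1]$, let

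$$G_T(\boldsymbol a)=\sum_{t=1}^T g_t(a_t),\qquad \mathrm{OPT}=\max_{\boldsymbol a}G_T(\boldsymbol a).$$

We write $I_t$ for the arm that an algorithm $\pi$ plays at round $t$, and $G_T(\pi)$ for its total reward. In online statements the rewards are fixed in advance by an oblivious adversary.

An arm is *available* at round $t$ if it was not played in the previous $d-1$ rounds. An available arm that is not played *waits*. From round $d$ onward, exactly $m+1$ arms are available and exactly $m$ wait.

Let $\Delta=d\lceil d/m\rceil=\Theta(dK/m)$. The following known result is needed only in Section 5.

**Lemma 1 (Cesa-Bianchi et al., 2026, Lemma 10)** *Given two sequences $V',V$, each of $d$ distinct arms, one can compute in polynomial time a sequence of $\Delta$ arms whose insertion between $V'$ and $V$ gives a feasible sequence.*

Their construction inserts at most $\Delta/d$ blocks of length $d$, and repeating $V$ makes the length exact. Feasible sequences can always be extended greedily, so any two of them can be joined by a *bridge* of any prescribed length at least $\Delta$.

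## 3. Approximation Barriers

We first show that allowing skipped rounds changes the optimum by an unbounded factor.

**Proposition 2** *There are binary rewards for which a player who may skip rounds earns at least $T/2$, while $\mathrm{OPT}\le d+4mT/d$.*

**Proof** Reward arm $i\in[d]$ at the rounds $t\equiv i \pmod{2d-1}$. A player who may skip collects every reward.

Now take a schedule, and consider two consecutive rewards collected by the same arm, $k(2d-1)$ rounds apart. The number of times this arm waits between them is congruent to $-k$ modulo $d$. If $k<d/2$, that number exceeds $d/2$, so there are at most $2mT/d$ such pairs in total. Each of the $d$ arms has at most $2T/(d(2d-1))$ pairs with $k\ge d/2$. Adding the first reward of each arm gives $\mathrm{OPT}\le d+2mT/d+2T/d$. ■

Next we show that some constant factor must be lost.

**Theorem 3** *There is $\beta<1$ such that approximating OPT within a factor $\beta$ is NP-hard, even for binary rewards, $K=d+1$ and $T=2d$.*

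**Proof** Consider 3CNF formulas in which every variable occurs five times. It is NP-hard to distinguish satisfiable ones from those in which every assignment violates a constant fraction of the clauses (Feige, 1998). Replace the occurrences of each variable by five new variables linked by a cycle of implications. Every literal now occurs in at most two clauses. An assignment violating $v$ new clauses yields one violating at most $5v$ original clauses. So, for some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which at least $\gamma n$ clauses are always violated, where $n$ is the number of variables.

Take $R=\lceil 8/\gamma\rceil$ disjoint copies of the formula, which preserves this gap. Let $n$ and $q\le4n$ be the total numbers of variables and clauses. List the $2n$ literals so that the $R$ copies of each literal are consecutive and always in the same order. Different literals of the same copy are then at least $R$ positions apart.

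Set $d=6n$. The literal in position $j$ owns rounds $3j-1$ and $d+3j-1$, and assigns a different one of them to each clause containing it. Each variable has an arm, with reward 1 at the four rounds of its two literals. Each clause has an arm, with reward 1 at the rounds assigned to it. All other rewards are zero, and the remaining arms are dummies.

Suppose the formula is satisfiable, and let each clause choose a true literal. Fill each triple of rounds $(3j-2,3j-1,3j)$ as follows.

- If literal $j$ is false, put its variable arm in the middle.
- If it is true, consider the clauses that chose it. Put the one assigned round $3j-1$ in the middle and the one assigned round $d+3j-1$ first, when these exist.

Fill the other positions with distinct dummies. One arm is left over, which we call the reserve. In the second half, process the triples from left to right. Repeat the triple of a false literal. Replace the triple $(u,v,w)$ of a true literal by $(\text{reserve},u,v)$, and make $w$ the new reserve. No arm moves to an earlier position, so the schedule is feasible. It earns $2n+q$.

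Suppose instead that every assignment violates at least $\gamma n$ clauses, and fix a schedule. Each arm is played at most once in each half. Call an arm *mobile* if it collects rewards at rounds of two different literals. A mobile arm waits at least $3R$ times in the second half, where only one arm waits per round. Hence there are at most $2n/R$ mobile arms, and together they earn at most $4n/R\le\gamma n/2$.

If a non-mobile variable arm collects a reward, declare the corresponding literal false. Assign the other variables arbitrarily. The rounds of false literals yield at most $2n$ in total. At rounds of true literals, the only non-mobile arms that earn anything belong to satisfied clauses, and each earns at most 1. The total reward is therefore at most $2n+q-\gamma n/2$. As $2n+q\le 6n$, any $\beta>1-\gamma/12$ works. ■

## 4. Constant-Factor Approximation via Deflection Routing

Our relaxation, in the manner of Whittle (1988), requires one play per round only in expectation. It is convenient to pad the horizon to $J=\{1-K,\dots,T+K\}$. An *itinerary* is a subset of $J$ whose elements are at least $d$ apart, with exactly one element below $1$ and exactly one above $T$. A *fractional schedule* gives each arm $i$ a distribution $\mu_i$ over itineraries, such that the marginals $x_t(i)=\mathbb P_{U\sim\mu_i}(t\in U)$ satisfy

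$$\sum_{i=1}^K x_t(i)=1\qquad\text{for all }t\in J. \tag{1}$$

Let $\mathcal X_T$ be the set of resulting vectors $(x_t(i))_{t\in[T],i\in[K]}$. Itineraries are the source-to-sink paths of an acyclic graph on $J$. So $\mathcal X_T$ is described by a linear program of polynomial size, with one unit flow per arm, and each $\mu_i$ can be sampled from its flow.

The indicator vector of every schedule lies in $\mathcal X_T$. To see this, list the arms in order of first play, with unplayed arms last, and play the $j$-th one at round $j-K$. Then list them in order of last play, and play the $j$-th one at round $T+j$. Every new gap has length at least $K$.

**Theorem 4** *Let $\alpha_0=10^{-9}$. For all $2\le d<K$ and $x\in\mathcal X_T$, one can sample in polynomial time a schedule $(I_1,\dots,I_T)$ such that*

$$\mathbb P(I_t=i)\ge\alpha_0\,x_t(i)\qquad\text{for all }t\in[T],\ i\in[K].$$

Applying the theorem to a maximizer of $\sum_{t,i}g_t(i)x_t(i)$ over $\mathcal X_T$ gives our main result.

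**Corollary 5** *A randomized polynomial-time algorithm computes a schedule with expected reward at least $\alpha_0\,\mathrm{OPT}$.*

The case $K\ge2d$ of Theorem 4 is standard. Reserve $d$ uniformly random arms as fillers. Each other arm $i$ participates with probability $1/2$ and draws $U_i\sim\mu_i$, independently. At round $t$, play a participant with $t\in U_i$ if there is one, and an available filler otherwise. This is feasible, and (1) with a union bound gives

$$\mathbb P(I_t=i)\ge\frac mK\cdot\frac{x_t(i)}2\cdot\frac12\ge \frac{x_t(i)}8.$$

For the rest of this section, assume $d<K<2d$ and set $\varepsilon=10^{-4}$.

### 4.1. Scripts

Extend each itinerary with period $K$ before its first element and after its last. Then (1) holds for all $t\in\mathbb Z$. View the result as a walk on $\mathbb Z$ with two kinds of steps: a *play* $\mathsf P$ from $t$ to $t+d$, and a *wait* $\mathsf W$ from $t$ to $t+1$. The round $t(\sigma)$ of a step $\sigma$ is its starting point. For a kind $\kappa$, let $\bar\kappa$ be the other kind, and define

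$$c_{\mathsf P}=1,\qquad c_{\mathsf W}=m,\qquad\delta_{\mathsf P}=1,\qquad\delta_{\mathsf W}=d.$$

Thus $\delta_\kappa$ is the duration of a step of kind $\bar\kappa$. A walk waits at $t$ exactly when it has no play in $(t-d,t]$, and it has at most one play there. So (1) implies

$$\sum_i\mathbb P(\text{the walk of arm $i$ has a $\kappa$-step at round }t)=c_\kappa. \tag{2}$$

Draw a uniformly random feasible $d$-periodic sequence $(b_t)_{t\in\mathbb Z}$. We condition on it until the last proof of this section. The $d$ arms that occur in it are *housed*, and the *home rounds* of a housed arm $i$ are those with $b_t=i$.

Cut a walk of a housed arm whenever it visits a home round. Each resulting *piece* is either a single play, called a *rest*, or an *excursion*. An excursion starts with a wait and has exactly one wait in each residue class modulo $d$. Call an excursion *useful* if it has a play at a round in $[T]$. Useful excursions lie within $O(dK)$ rounds of $[T]$, because outside $J$ a walk waits at least once in every $K$ rounds.

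For each housed arm $i$, draw the following variables, all mutually independent.

- $Y_i$ is Bernoulli with parameter $\varepsilon$. The arm is *active* if $Y_i=1$. All other arms, housed or not, are inactive.
- For each home round $\tau$, the variable $X_{i,\tau}$ equals a given useful excursion $E$ ending at $\tau$ with probability $\varepsilon\,\mathbb P_{\mu_i}(E\text{ is a piece of the walk})$. Otherwise it is empty.

Only polynomially many $X_{i,\tau}$ can be nonempty, and each is sampled with one coin and one fresh draw from $\mu_i$.

The *script* of arm $i$ is a walk built by scanning backward. Start at a home round $\tau$ later than all useful excursions, and use rests from $\tau$ onward. If $X_{i,\tau}$ is nonempty, prepend it. Otherwise, prepend the rest from $\tau-d$ to $\tau$. Move $\tau$ to the start of the new piece and repeat. Whenever a given piece belongs to the script, the part before it can be found by starting the scan at the beginning of that piece.

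We call the non-null values of the variables *units*. The unit $Y_i=1$ consists of the plays at all home rounds of $i$, and the unit $X_{i,\tau}=E$ consists of the steps of $E$. A unit is *present* if its variable takes that value. Every step in the script of an active arm belongs to a present unit. By (2), for every $t$ and $\kappa$,

$$\mathbb E\big[\text{number of present units with a $\kappa$-step at round }t\big]\le2\varepsilon c_\kappa. \tag{3}$$

### 4.2. Following the scripts

In each round in which it is available, an arm takes an *action*, either a play or a wait. We follow $b$ until a round $t_{\rm start}$ that precedes all useful excursions by at least $d$. Up to that round, the actions of an active arm coincide with its script. Number its actions and script steps of each kind, beginning with its last play before $t_{\rm start}$.

The $n$-th action of kind $\kappa$ *executes* the $n$-th script step of kind $\kappa$, if there is one. Whenever an active arm is available, it *requests* its earliest unexecuted step. The request is *granted* if the arm's action has the requested kind, and *denied* otherwise. A denial may execute a later step ahead of its turn. Steps before $t_{\rm start}$ count as granted.

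---

**Algorithm 1** Rounding by deflection

**Input:** A fractional schedule $(\mu_i)_{i\in[K]}$.

Draw $b$, $Y$ and $X$, and build the scripts. Set $I_t=b_t$ for $t<t_{\rm start}$.

**for** $t=t_{\rm start},\dots,T$ **do** apply the first possible rule:

1. If arm $I_{t-d}$ requests a play, play it.
2. If some arm requests a play, play the first such arm.
3. If some inactive arm is available, play the first such arm.
4. Play arm $I_{t-d}$.

**Output:** $(I_1,\dots,I_T)$.

---

Only available arms are played, so the output is feasible. For the analysis, we let the loop run forever.

**Lemma 6** *Algorithm 1 has the following properties.*

*(a) A request of the same kind as the arm's previous action is granted.*

*(b) If a $\kappa$-request is denied, then $c_\kappa$ other arms have $\kappa$-requests granted in that round.*

*(c) A play request is denied at most $d-1$ times in a row, and every script step of an active arm is eventually executed.*

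**Proof** The only available arm whose previous action was a play is $I_{t-d}$. If it requests a play, rule 1 grants the request. It is also the only arm that can be played while requesting a wait. This proves (a).

A play request is denied only when rule 1 or 2 grants another. A wait request is denied only by rule 4, in which case the other $m$ available arms are all active and request waits. This proves (b).

By (b), denying a play request in $d$ consecutive rounds would take $d$ distinct other active arms, but at most $d$ arms are active. Each denial of a wait request executes a wait in some other script, and the scripts contain finitely many waits. So every request is eventually granted, which proves (c). ■

Let $\sigma$ be a granted step of kind $\kappa$. Its *displacement* $j\ge0$ is the number of $\bar\kappa$-actions taken by its arm before executing $\sigma$, minus the number of $\bar\kappa$-steps preceding $\sigma$ in the script. The step is executed at round $t(\sigma)+j\delta_\kappa$. The next lemma locates the cause of a displacement.

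**Lemma 7** *Suppose a step $\sigma$ of kind $\kappa$ is granted with displacement $j\ge1$. Then there are an integer $h\ge j$ and a step $\sigma'$, among the last $h$ steps of kind $\bar\kappa$ preceding $\sigma$ in the script, with the following properties. The step $\sigma'$ is granted, say with displacement $j'$. The arm then has $\kappa$-requests denied at the rounds*

$$t_0+\ell\delta_\kappa\quad(0\le\ell<h),\qquad\text{where}\quad t_0=t(\sigma')+j'\delta_{\bar\kappa}+\delta_\kappa. \tag{4}$$

**Proof** Let $n$ be the number of $\bar\kappa$-steps preceding $\sigma$ in the script. The last $\bar\kappa$-action before the execution of $\sigma$ has index $n+j>n$, so it executes no step preceding $\sigma$. Since $\sigma$ was still unexecuted, this action was the denial of a $\kappa$-request. Take the maximal run of consecutive such denials ending with it, and let $h$ be its length.

By Lemma 6(a), the action just before the run has kind $\bar\kappa$. By maximality, it was granted. The step $\sigma'$ that it executes precedes $\sigma$, so its index $n'$ is at most $n$. From $n'+h=n+j$ we obtain $h\ge j$ and $n-n'\le h-1$. Finally, $\sigma'$ is executed at round $t(\sigma')+j'\delta_{\bar\kappa}$, and each $\bar\kappa$-action lasts $\delta_\kappa$ rounds. This gives (4). ■

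### 4.3. Large displacements are unlikely

We need a tail bound that survives conditioning. A *restriction* is an event of positive probability that fixes the values of some of the variables $Y_i$ and $X_{i,\tau}$. Under a restriction, the other variables remain independent with their original laws. A restriction is *$k$-admissible for arm $i$* if it fixes at most $k+1$ units to be present, and fewer than $k/2$ of these belong to arms other than $i$. It may fix any number of null values.

Let $\sigma$ be a $\kappa$-step of a specified rest or useful excursion of arm $i$. Define $\mathcal B(\sigma,k)$ as the event that $i$ is active, this piece belongs to its script, and $\sigma$ is granted with a displacement $j$ such that $c_\kappa j\ge k$.

**Lemma 8** *For every integer $k\ge1$, every such step $\sigma$, and every restriction $\omega$ that is $k$-admissible for its arm,*

$$\mathbb P\big(\mathcal B(\sigma,k)\mid\omega\big)\le4^{-k}.$$

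**Proof** Let $f(k)$ be the supremum of the left side over $\sigma$ and $\omega$. There are finitely many outcomes, and displacements are bounded on each of them by Lemmas 6(c) and 7. Hence $f(k)=0$ for large $k$, and we may use downward induction on $k$.

Fix a $\kappa$-step $\sigma$ of arm $i$ and a $k$-admissible restriction $\omega$. On $\mathcal B(\sigma,k)$, Lemma 7 holds with some $h$ such that $s:=c_\kappa h\ge k$. Moreover, $h<d$ if $\kappa=\mathsf P$. We take a union bound over $h$, so fix its value.

Scan backward from the start of the piece containing $\sigma$, revealing the variables encountered. Stop when $h$ steps of kind $\bar\kappa$ preceding $\sigma$ are known, or when no possibly nonempty variable remains. Useful excursions contain steps of both kinds, so the scan reveals at most $h\le s$ present units, all of arm $i$. Its outcomes partition $\omega$ into restrictions $\omega'$. Each $\omega'$ fixes at most $2s+1$ present units, of which fewer than $s/2$ belong to other arms.

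Condition on $\omega'$. There are now at most $s$ candidates for $\sigma'$. We distinguish three cases.

*Case 1: $j'\ge8s$.* Then $\mathcal B(\sigma',8s)$ occurs. Since $\omega'$ is $8s$-admissible for $i$, this case has probability at most $s f(8s)$.

In the remaining cases $j'<8s$, so the round $t_0$ in (4) takes one of at most $8s^2$ values determined by $\omega'$. Fix one of them. By Lemma 6(b), other arms are granted $s$ distinct $\kappa$-steps at the rounds (4). Call these steps the *crowd*.

*Case 2: every step of the crowd has displacement below $8h$.* The script rounds of these steps then lie in

$$Q=\{t_0+\ell\delta_\kappa:\ -8h<\ell<h\}.$$

The steps belong to distinct units. For $\kappa=\mathsf P$, this is because they are executed within $h<d$ consecutive rounds, and hence by distinct arms. For $\kappa=\mathsf W$, it is because $Q$ lies in one residue class modulo $d$, in which an excursion has exactly one wait.

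At least $n=\lfloor s/2\rfloor+1$ of these units are not fixed by $\omega'$. By (3), the expected number of unfixed variables that yield a $\kappa$-step in $Q$ is at most $9h\cdot2\varepsilon c_\kappa=18\varepsilon s$. By independence, the probability that at least $n$ of them do so is at most

$$\frac{(18\varepsilon s)^n}{n!}\le(36e\varepsilon)^n\le100^{-n}\le10^{-s-1}.$$

*Case 3: some step of the crowd has displacement $j''\ge8h$.* For fixed $j''$, its script round lies in

$$\{t_0+(\ell-j'')\delta_\kappa:\ 0\le\ell<h\}.$$

This set consists of fewer than $d$ consecutive rounds if $\kappa=\mathsf P$, and lies in one residue class if $\kappa=\mathsf W$. So each unit has at most one $\kappa$-step in it.

Take a union bound over the possible units $u$ of other arms that have such a step $\sigma_u$. By (3),

$$\sum_u\mathbb P(u\text{ is present}\mid\omega')\le s/2+2\varepsilon s\le s.$$

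Adding the presence of $u$ to $\omega'$ gives a restriction with at most $2s+2$ present units. At most $2s+1<4s$ of them belong to arms other than that of $u$. This restriction is therefore $k'$-admissible for the arm of $u$ whenever $k'\ge8s$. Under it, the event $\mathcal B(\sigma_u,c_\kappa j'')$ has probability at most $f(c_\kappa j'')$, since $c_\kappa j''\ge 8s$. Summing over $u$ and $j''$ bounds this case by $s\sum_{k'\ge8s}f(k')$.

Averaging over $\omega'$ and summing over $h$, we obtain

$$f(k)\le\sum_{s\ge k}\Big(s f(8s)+8s^2\,10^{-s-1}+8s^3\sum_{k'\ge8s}f(k')\Big).$$

By the induction hypothesis, the first and third terms add up to at most $12s^34^{-8s}\le0.01\cdot4^{-s}$. The second term equals $0.8s^2(0.4)^s4^{-s}\le0.52\cdot4^{-s}$. Hence $f(k)\le0.53\cdot\frac43\cdot4^{-k}\le4^{-k}$. ■

**Proof of Theorem 4** Fix $i\in[K]$ and $t\in[T]$. With probability $(d-1)/K\ge1/3$, arm $i$ is housed and $b_t\ne i$. Condition on such a $b$. Any play of $i$ at round $t$ then lies in a useful excursion. For each useful excursion $E$ with a play at $t$, let $\tau$ be its end and put

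$$\omega_E=\{Y_i=1,\ X_{i,\tau}=E\}.$$

These restrictions are 1-admissible for $i$, and $\sum_E\mathbb P(\omega_E)=\varepsilon^2x_t(i)$.

Given $\omega_E$, the excursion $E$ belongs to the script unless another present excursion of $i$ starts before $\tau$ and ends after $\tau$. A walk has at most one piece straddling $\tau$, so this has probability at most $\varepsilon$.

Suppose $E$ belongs to the script. Let $\sigma$ be its play at $t$, and let $\sigma^-$ be the last wait before $\sigma$ in $E$. We claim that $I_t=i$ unless $\mathcal B(\sigma,1)$ or $\mathcal B(\sigma^-,1)$ occurs.

If $\sigma$ is granted, then either it is executed at round $t$ or $\mathcal B(\sigma,1)$ occurs. Otherwise, $\sigma$ is executed while the arm is requesting an earlier wait. At that moment $\sigma^-$ is unexecuted. By Lemma 6(c) it is executed later, and by then all steps preceding it have been executed. So $\sigma^-$ is granted, and its displacement is positive because $\sigma$ was executed first. This proves the claim.

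By Lemma 8,

$$\mathbb P(E\text{ belongs to the script and }I_t=i\mid\omega_E)\ge1-\varepsilon-\tfrac14-\tfrac14.$$

The script contains at most one of these excursions, so the events are disjoint for different $E$. We conclude that

$$\mathbb P(I_t=i)\ge\tfrac13\,\varepsilon^2\big(\tfrac12-\varepsilon\big)x_t(i)\ge10^{-9}x_t(i).$$

Algorithm 1 simulates $T+O(dK)$ rounds, so it runs in polynomial time. ■

## 5. Discussion: Consequences for Online Play

We give two applications, both proved in Appendix B. Their efficient algorithms alternate between batches that collect reward and batches that serve as bridges, a device taken from Cesa-Bianchi et al. (2026, Theorem 13).

**Lookahead.** A player with lookahead $L\ge1$ knows $g_1,\dots,g_{t+L-1}$ when choosing $I_t$. It is *$\alpha$-competitive* if $\mathbb E[G_T(\pi)]\ge\alpha\,\mathrm{OPT}-o(T)$, uniformly over the rewards, for fixed $K$, $d$ and $L$.

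**Theorem 9** *Let $2\le d<K$.*

*(a) If $L\ge2\Delta$, there is a polynomial-time $(\alpha_0/2)$-competitive player.*

*(b) If $L>\Delta$, there is a $(1-\Delta/L)$-competitive player, not necessarily efficient.*

*(c) If some player is $\alpha$-competitive, with $0<\alpha\le 1$, then $L\ge\alpha^3\Delta/29$.*

The optimal ratio thus tends to zero when $L/\Delta\to0$, and to one when $L/\Delta\to\infty$. For $K=d+1$, the transition takes place at $L$ of order $d^2$. In particular, seeing any fixed number of blocking periods ahead is not enough for a constant ratio.

**Longer periods.** Let $\mathcal A_p$ be the set of feasible infinite sequences of period $p$. For $p=d$, finding the best one is a matching problem. For general $p$ it is APX-hard: by Lemma 1, every schedule in Theorem 3 extends to a sequence of period $2d+\Delta$. Our rounding never looks at the rewards, so it can be used with bandit feedback.

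**Theorem 10** *For every $p$ with $\mathcal A_p\neq\emptyset$, there is an algorithm $\pi$ with bandit feedback and no lookahead, running in time polynomial in $K$, $p$ and $T$, such that*

$$\mathbb E[G_T(\pi)]\ge\frac{\alpha_0}8\max_{\boldsymbol a\in\mathcal A_p}G_T(\boldsymbol a)-K(p+\Delta)\ln K.$$

## 6. Conclusion

The $1/K$ barrier in blocking bandits is due to missing information. With $\Theta(dK/(K-d))$ rounds of lookahead, a constant fraction of the dynamic optimum can be collected efficiently, even with a single spare arm. The best approximation constant remains open, and our bounds on it are far apart. A natural first step is to determine the integrality gap of $\mathcal X_T$ for $K=d+1$. We also do not know the exact rate at which the competitive ratio decays when the lookahead is shorter than $\Delta$.

## Appendix A. Additional Related Work

For rewards that are constant in time, Basu et al. (2019) show that greedy play is asymptotically a $(1-1/e)$-approximation. Bishop et al. (2020) allow adversarial rewards and blocking times, with a ratio that depends on the variation of the rewards. Rounding for contextual blocking bandits (Basu et al., 2021) and online matching with reusable resources (Cheng, 2026) leave rounds unused. Proposition 2 explains why such methods do not carry over to few spare arms.

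Schedules are distance colorings of a path. Das et al. (2025) prove that extending a partial coloring is NP-complete, and fixed-parameter tractable in the distance. Their approximation result concerns the sizes of the color classes, and it already uses transitions of length $O(d^2)$.

The walks of Section 4 are monotone paths in a grid wrapped around a cylinder, with capacities $1$ and $m$ in the two directions. The closest routing results concern packets on line networks. Räcke and Rosén (2009) obtain an $O(\log^*n)$-approximation, and Even et al. (2016) obtain a constant when the two capacities are comparable. Even et al. also round a scaled-down fractional flow. In those problems a packet is rewarded once and can be rejected outright. Here an arm collects rewards at exact positions along a path that spans the whole horizon, and the ratio of the capacities is arbitrary.

## Appendix B. Omitted Proofs

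### B.1. Proof of Theorem 9

For (a), divide time into batches of length $\Delta$, and select the odd or the even batches by a fair coin. The rewards of a selected batch are visible from the start of the preceding batch, or from round 1 if there is none. Apply Corollary 5 to the selected batch, and use the preceding batch as a bridge. The optima of the separate batches sum to at least OPT, so the expected reward is at least $\alpha_0\,\mathrm{OPT}/2$.

For (b), divide time into frames of length $L$ with a uniformly random offset. In each frame, play an optimal schedule for the last $L-\Delta$ rounds and use the first $\Delta$ rounds as a bridge. Every round lies in an optimized part with probability $1-\Delta/L$, which gives the claim.

For (c), we use two distributions over rewards. Each consists of independent, identically distributed phases that begin with $\Delta+L$ rounds of zero reward. By Lemma 1, OPT is the sum of the optima of the phases. It therefore suffices to compare expected rewards in one phase.

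In the first distribution, a phase ends with $d$ rounds, the $j$-th of which gives reward 1 to arm $V(j)$ only. Here $V:[d]\to[K]$ is a uniformly random injection, and the optimum is $d$. Let $t_0$ be the round at which $V(1)$ becomes visible. Let $r_i\ge t_0$ be the first round from then on at which arm $i$ is available. The rounds $r_i$ are independent of $V$.

To be played at a round $t\ge t_0$, arm $i$ must wait at least $(t-r_i)\bmod d$ times from $t_0$ onward. Fix an integer $w\ge1$. For each arm, the probability that it is rewarded at a round where this number is below $w$ is at most $w/K$. These rewards contribute at most $w$ in expectation. Every other collected reward uses at least $w$ waits, and at most $m(L+d)$ waits occur between $t_0$ and the end of the phase. Taking $w=\lceil\sqrt{m(L+d)}\rceil$ gives

$$\alpha d\le w+\frac{m(L+d)}w\le3\sqrt{m(L+d)}. \tag{5}$$

In the second distribution, a phase ends with $n=\lceil d/L\rceil$ offers for arm 1, spaced $L$ rounds apart. At most one of them can be taken. Draw $Z\in[n]$ with $\mathbb P(Z\ge j)=2^{1-j}$. Offer $j$ has reward $2^{j-n}$ if $j\le Z$, and zero otherwise. The expected optimum is $\mathbb E[2^{Z-n}]=(n+1)2^{-n}$.

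At offer $j$ the player cannot yet see offer $j+1$. So on the event $Z\ge j$, it takes offer $j$ with the same probability $q_j$ as when $Z=n$, and $\sum_jq_j\le1$. Its expected reward is $\sum_jq_j2^{1-j}2^{j-n}\le2^{1-n}$. Hence

$$\alpha\le\frac2{n+1}\le\frac{2L}d. \tag{6}$$

By (6), $d\le2L/\alpha$. By (5), $d^2/m\le9(L+d)/\alpha^2\le27L/\alpha^3$. Therefore $\Delta\le d+d^2/m\le29L/\alpha^3$. ■

### B.2. Proof of Theorem 10

We combine Component Hedge (Koolen et al., 2010) with a constant exploration rate, as in the multiplicative analysis of Exp3 (Auer et al., 2002).

Let $B\le p+\Delta$ be the smallest multiple of $p$ that is at least $\Delta$. Divide time into batches of length $B$, padding the last one with zero rewards. Select the odd or the even batches by a fair coin, and use the others as bridges.

Let $x^1$ be the vector with all entries $1/K$. It lies in $\mathcal X_B$, being the average of all relabelings of any schedule. For the $n$-th selected batch, apply Theorem 4 to $z^n=(x^n+x^1)/2$. This is done before the preceding bridge begins. Index the rounds of the batch by $t\in[B]$, let $g^n$ be its rewards, and let $G^n$ be the reward collected in it. Define

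$$\widehat g^{\,n}_t(i)=\frac{g^n_t(i)\,\mathbb I\{I_t=i\}}{z^n_t(i)}.$$

Then $0\le\widehat g^{\,n}\le2K$ and $\langle x^n,\widehat g^{\,n}\rangle\le2G^n$. By Theorem 4, given the history up to the end of the previous selected batch, the expectation of $\widehat g^{\,n}$ is at least $\alpha_0g^n$ in every coordinate.

Set $\eta=1/(2K)$. Let $x^{n+1}$ be the projection of the coordinatewise product $x^ne^{\eta\widehat g^{\,n}}$ onto $\mathcal X_B$ in the unnormalized relative entropy $D$. For every $u\in\mathcal X_B$, the Pythagorean inequality and the bound $e^y-1\le2y$ on $[0,1]$ give

$$D(u\|x^{n+1})-D(u\|x^n)\le-\eta\langle u,\widehat g^{\,n}\rangle+\langle x^n,e^{\eta\widehat g^{\,n}}-1\rangle\le-\eta\langle u,\widehat g^{\,n}\rangle+4\eta G^n.$$

Take $u$ to be the indicator of the first $B$ rounds of $\boldsymbol a\in\mathcal A_p$. Since $p$ divides $B$, this vector describes $\boldsymbol a$ in every batch. Also $D(u\|x^1)=B\ln K$. Summing over $n$ and taking expectations, including over the coin, yields

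$$\frac{\alpha_0}2\,G_T(\boldsymbol a)\le2KB\ln K+4\,\mathbb E[G_T(\pi)].$$

This is the claimed bound with half the stated additive term. Each projection is a convex program over a polytope with a polynomial-size description, so it can be solved to exponentially small error in polynomial time. The other half of the additive term absorbs these errors. ■
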